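# The Worst-Case Inefficiency of Generalized Cross-Validation in Choosing a Ridge Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\beta(\lambda)$ be the ridge estimate in the model $y=X\beta+\varepsilon$, where $X$ is any fixed matrix with $n$ rows and rank $p<n$. The errors are independent, with mean zero, unknown common variance $\sigma^2$, and a bounded standardized moment of some order above four. Let $\hat\lambda$ minimize the generalized cross-validation (GCV) function over all of $[0,\infty]$, and let $t\sigma^2$ be the least predictive risk at the design points attainable with a fixed $\lambda$. We prove that the predictive risk of $\hat\beta(\hat\lambda)$ is at most

$$\kappa\,\sigma^2\Big(\sqrt t+\frac{C}{\sqrt n}\Big)^2,\qquad \kappa=\max\Big\{\frac1{1-t},\ 1+\frac4{27}\,\frac{p}{n-p}\Big\}\le\frac n{n-p},$$

where $C$ depends only on the moment assumption. The same $\kappa$ bounds the expectation inefficiency of Golub, Heath and Wahba. Both terms in $\kappa$ are asymptotically best possible, for every limiting value of $p/n$ in $(0,1)$. Related bounds are given for designs of rank $n$ when the search is restricted, and for subset selection with normal errors.

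## 1. Introduction

We work with the model

$$y=g+\varepsilon , \tag{1.1}$$

where $g$ is an unknown $n$-vector, and with a fixed design matrix $X$ having $n$ rows and rank $p\ge1$. The regression case is $g=X\beta$. The $\varepsilon_i$ are independent, and for some $s>2$ and $K<\infty$,

$$E\varepsilon_i=0,\qquad E\varepsilon_i^2=\sigma^2>0,\qquad E|\varepsilon_i/\sigma|^{2s}\le K. \tag{1.2}$$

The letter $C$ denotes constants depending only on $s$ and $K$.

The ridge fit is $X\hat\beta(\lambda)=A(\lambda)y$, with $A(\lambda)=X(X^TX+n\lambda I)^{-1}X^T$ extended to $\lambda=0$ and $\lambda=\infty$ by continuity. Put $\mu_1=\frac1n\operatorname{Tr}A$ and $\mu_2=\frac1n\operatorname{Tr}A^2$. The loss, the risk and the GCV function are

$$T(\lambda)=\frac1n\|g-A(\lambda)y\|^2,\qquad R(\lambda)=ET(\lambda),\qquad V(\lambda)=\frac{\frac1n\|(I-A(\lambda))y\|^2}{(1-\mu_1(\lambda))^2}.$$

Let $\lambda_0$, $\tilde\lambda$ and $\hat\lambda$ be any global minimizers of $R$, $EV$ and $V$, the last chosen measurably. Write $R_0=R(\lambda_0)$ and $t=R_0/\sigma^2$. In the regression case $R(0)=\sigma^2p/n$, so $t\le p/n$.

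The GCV Theorem of Golub, Heath and Wahba [7] bounds the relative difference between $EV-\sigma^2$ and $R$ by $h=(2\mu_1+\mu_1^2/\mu_2)/(1-\mu_1)^2$; see also Craven and Wahba [6]. Its corollary bounds the expectation inefficiency:

$$I^0=\frac{R(\tilde\lambda)}{R_0}\le\frac{1+h(\lambda_0)}{1-h(\tilde\lambda)}\qquad\text{if } h(\tilde\lambda)<1. \tag{1.3}$$

With the estimate $h\le 3(p/n)(1-p/n)^{-2}$ of [7], this gives $I^0\le1+6p/n+o(p/n)$, and it gives nothing once $p/n\ge0.21$. It also concerns $\tilde\lambda$, whereas the parameter actually used is $\hat\lambda$.

Several later results treat $\hat\lambda$ itself. Li [12,13] proved consistency and asymptotic optimality under conditions on the eigenvalues of $XX^T$, and showed that GCV can be suboptimal where Mallows' $C_L$ is optimal. For $C_L$, which requires $\sigma^2$, the results of Kneip [11] give a risk of at most $(\sqrt{R_0}+C\sigma/\sqrt n)^2$ for every design, with normal errors. Cao and Golubev [5] proved a finite-sample inequality for GCV with the search confined to smoothers of small trace; see the discussion in [1]. Jahn and Kirilin [10] obtained order-optimal bounds for singular value truncation with at most $n/2$ terms. Bellec and Yang [3] remark that they found no inequality for GCV comparable to Kneip's.

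Other criteria for unknown $\sigma^2$ are studied in [1,2,8]. For random designs with $p$ proportional to $n$, cross-validation and GCV are known to track the risk at a new design point [9,14,15]. That risk differs from $R$, and those results depend on the distribution of the design.

Here we determine how inefficient GCV can be. For $p<n$ and $t<1$ define

$$\kappa=\max\Big\{\frac1{1-t},\ 1+\frac4{27}\,\frac p{n-p}\Big\}. \tag{1.4}$$

We shall prove that

$$I^0\le\kappa\qquad\text{and}\qquad E\,[T(\hat\lambda)]\le\kappa\Big(\sqrt{R_0}+\frac{C\sigma}{\sqrt n}\Big)^2 . \tag{1.5}$$

No condition is placed on the nonzero eigenvalues, the search is unrestricted, and $n-p$ may equal 1. The first term in (1.4) is the largest cost of smoothing too much, and the second is the largest cost of smoothing too little. Both are attained in the limit.

In particular, suppose that $t\to0$ and $nt\to\infty$, the setting in which asymptotic optimality is usually studied, and that $p/n\to\gamma\in(0,1)$. Then the worst limiting ratio of the risk of GCV to $R_0$ is exactly $1+4\gamma/(27(1-\gamma))$. At $p=n/2$ this is a loss of about 15 percent.

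All calculations use an orthonormal eigenbasis of $XX^T/n$, with eigenvalues $\delta_1\ge\dots\ge\delta_n\ge0$. In this basis $g$ has coordinates $g_i$, and $A(\lambda)$ is diagonal with entries $a_i=\delta_i/(\delta_i+\lambda)$, where $a_i=0$ for $i>p$. By scaling, we take $\sigma=1$ from now on, except where $\sigma$ is displayed.

Section 2 bounds the random part of $V$, uniformly in $\lambda$. Section 3 proves (1.5). Section 4 treats designs of rank $n$, subset selection and other families of linear estimates. Section 5 gives the designs which show that $\kappa$ cannot be reduced.

## 2. The GCV Function and Its Departure from Its Mean

Write $u=\mu_1$ and

$$b=(I-A)g,\qquad B=A-uI,\qquad w=b-B\varepsilon .$$

Then $\operatorname{Tr}B=0$, and

$$(I-A)y=(1-u)\varepsilon+w,\qquad Ay-g=u\varepsilon-w. \tag{2.1}$$

Passing to a matrix of trace zero is Li's "nil-trace" device [12,13]. Since $R=\frac1n\|b\|^2+\mu_2\ge\mu_2\ge u^2$, we have, for $u<1$,

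$$G:=E\|w\|^2=\|b\|^2+\|B\|_F^2=n(R-u^2),\qquad W:=EV-1=\frac{R-u^2}{(1-u)^2}\ge0. \tag{2.2}$$

Here $\|\cdot\|_F$ is the Frobenius norm. Minimizing $V$ is the same as minimizing

$$J:=nV-\|\varepsilon\|^2=\frac{\|w\|^2}{(1-u)^2}+\frac{2\varepsilon^Tw}{1-u},\qquad EJ=nW. \tag{2.3}$$

A subscript $0$ on $u$, $W$ or $J$ denotes the value at $\lambda_0$. With $\tau=W_0/(1+W_0)$, define

$$f(x)=x^2+W_0(1-x)^2=\tau+\frac{(x-\tau)^2}{1-\tau}. \tag{2.4}$$

By (2.2), $f(u_0)=R_0=t$. Hence, if $t<1$,

$$\tau\le t,\qquad W_0\le\frac t{1-t}. \tag{2.5}$$

Let $D=-\lambda\,\partial/\partial\lambda$, so that $Da_i=a_i(1-a_i)$. By continuity, $D$ of each of our functions is zero at $\lambda=0$ and $\lambda=\infty$. Put

$$d=Du=u-\mu_2,\qquad v=\frac d{1-u}.$$

Since $u^2\le\mu_2\le u$, we have $0\le v\le u$. Also $Dw=-Ab-\dot B\varepsilon$, where $\dot B=A(I-A)-dI$ has trace zero. The random terms to be controlled are collected in

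$$\Delta(\lambda)=\big|\|w\|^2-G\big|+2|\varepsilon^Tw|+\big|w^TDw-\tfrac12DG\big|+|\varepsilon^TDw| . \tag{2.6}$$

Each expression inside absolute values has mean zero.

**Lemma 1.** *For $X$ of any rank, any $g$, and $0<\eta\le1$,*

$$E\Delta(\lambda)\le C\sqrt{G(\lambda)},\qquad E\sup_{0\le\lambda\le\infty}\big(\Delta(\lambda)-\eta G(\lambda)\big)_+\le C/\eta .$$

Bounds of this kind for ordered smoothers go back to Kneip [11], and our covering and slicing steps follow [3, Lemmas 5.2 and 5.6]. The additional difficulty is that $G$ can be much smaller than $nR$, and the matrices $B(\lambda)$ are not ordered. We recover monotonicity by centering at the median eigenvalue.

**Proof.** Fix $z>0$ and let $S=\{\lambda:G(\lambda)\le z^2\}$. We first show that

$$\big\|\sup\nolimits_S\Delta\big\|_{L^s}\le Cz. \tag{2.7}$$

Let $a_*$ and $\delta_*$ be the values of $a_i$ and $\delta_i$ at $i=\lceil n/2\rceil$, and put $F=A-a_*I$. At least $n/2$ of the $a_i$ are at least as far from $u$ as $a_*$ is. Thus $n(a_*-u)^2\le2\|B\|_F^2$, and on $S$,

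$$\|F\|_F^2=\|B\|_F^2+n(a_*-u)^2\le3z^2 .$$

Split $S$ into the part where $a_*\le\frac12$ and the part where $a_*>\frac12$. Set $c=1-a_*$ on the first part and $c=a_*$ on the second, so that $c\ge\frac12$. On the two parts the eigenvalues of $F/c$ are, respectively,

$$\frac{\delta_i-\delta_*}{\delta_i+\lambda}\qquad\text{and}\qquad\frac{\delta_i-\delta_*}{\delta_*}\cdot\frac{\lambda}{\delta_i+\lambda}.$$

Fix one part. There the vector $\Gamma(\lambda)=(b,\,F/c,\,zc,\,zu)$, written in the eigenbasis, has norm at most $4z$, and each of its coordinates is monotone in $\lambda$. Let $\Gamma_-$ be its value or limit at the left end of the part, and let $\psi(\lambda)=\|\Gamma(\lambda)-\Gamma_-\|^2\in[0,64z^2]$. Successive increments of $\Gamma$ have nonnegative inner product, so

$$\|\Gamma(\lambda)-\Gamma(\lambda')\|^2\le|\psi(\lambda)-\psi(\lambda')|. \tag{2.8}$$

Each of the four expressions in (2.6) has the form $Y=l^T\varepsilon\pm(\varepsilon^TQ\varepsilon-\operatorname{Tr}Q)$. Here $Q$ is one of $B^2$, $B$, $B\dot B$, $\dot B$, and $l=\pi(A,u,d)\,b$ for a fixed polynomial $\pi$. We claim that $l$ and $Q$ have norms at most $Cz$ and increments at most $C\|\Gamma-\Gamma'\|$, where primes denote values at $\lambda'$.

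For $Q$, note that $\|F-F'\|_F\le\|F/c-F'/c'\|_F+4z|c-c'|$ and $|a_*-a_*'|=|c-c'|$. The matrices $B$ and $\dot B$ are the orthogonal projections of $F$ and $(1-2a_*)F-F^2$ onto the matrices of trace zero. Since $F$, $B$ and $\dot B$ have operator norm at most 1, the claim follows.

For $l$, the $i$th coordinate is $\pi(a_i,u,d)(1-a_i)g_i$. Therefore $\|l\|\le Cz$ and

$$\|l-l'\|\le C\|b-b'\|+Cz(|u-u'|+|d-d'|).$$

Moreover $|d-d'|\le|u-u'|$, because all the $a_i$ move in the same direction and $a(1-a)$ is 1-Lipschitz. This proves the claim.

Whittle's inequalities [16] state that, under (1.2),

$$\|l^T\varepsilon\|_{L^s}\le C\|l\|,\qquad\|\varepsilon^TQ\varepsilon-\operatorname{Tr}Q\|_{L^s}\le C\|Q\|_F.$$

With (2.8) they give $\|Y(\lambda)\|_{L^s}\le Cz$ and $\|Y(\lambda)-Y(\lambda')\|_{L^s}\le C|\psi(\lambda)-\psi(\lambda')|^{1/2}$.

Now take a finite subset of the part. At level $j\ge0$, cut $[0,64z^2]$ into $2^j$ equal intervals, and choose one point of the subset in each nonempty preimage under $\psi$. For $j\ge1$, link this point to the one chosen for the parent interval. There are at most $2^j$ links at level $j$, so the largest increment of $Y$ along them has $L^s$ norm at most $Cz\,2^{j/s-j/2}$. These bounds are summable since $s>2$. Continuity in $\lambda$ extends the resulting bound from finite subsets to the whole part, and (2.7) follows.

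The first assertion of the lemma is immediate from (2.7). For the second, let $M_j$ be the supremum in (2.7) for $z=2^j/\eta$, taken as zero if $S$ is empty. Then

$$\sup_\lambda(\Delta-\eta G)_+\le M_0+\sum_{j\ge1}\big(M_j-4^{j-1}/\eta\big)_+ .$$

Since $E(M_j-x)_+\le EM_j^s/x^{s-1}$, the $j$th term has mean at most $C\eta^{-1}2^{-j(s-2)}$. Summing completes the proof. ∎

## 3. The Inefficiency of the GCV Estimate of λ

In this section $p<n$, $\gamma=p/n$ and $k=p/(n-p)$, so that $1+k=1/(1-\gamma)$. The first theorem is deterministic. It allows a slack $e$ so that it can later be applied at $\hat\lambda$.

**Theorem 1. (The Sharp GCV Theorem)** *Let $p<n$ and $t<1$. Suppose that $\lambda_1\in[0,\infty]$ and $e\ge0$ satisfy*

$$(1-u)^2(W-W_0)\le e,\qquad(1-u)^2DW\le2e\qquad\text{at }\lambda=\lambda_1. \tag{3.1}$$

*Then*

$$R(\lambda_1)\le\begin{cases}\dfrac{R_0}{1-t}+e,&\lambda_1\ge\lambda_0,\\[2ex]\Big(1+\dfrac{4k}{27}\Big)R_0+4(1+k)e,&\lambda_1<\lambda_0.\end{cases}$$

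**Proof.** Functions without an argument or subscript are evaluated at $\lambda_1$. The first condition in (3.1) says that $R\le f(u)+e$.

If $\lambda_1\ge\lambda_0$, then $u\le u_0$. Convexity gives $f(u)\le\max\{f(0),f(u_0)\}=\max\{W_0,R_0\}$, and (2.5) finishes this case.

Now let $\lambda_1<\lambda_0$, so that $u>u_0$. Put

$$Z=v^2/k,\qquad H=v^2/\gamma=(1+k)Z .$$

*Step 1. Use of the value of $W$.* We show that

$$R\le R_0+kZ+3(1+k)e. \tag{3.2}$$

If $u\le\tau$, then $f(u)\le f(u_0)=R_0$ and (3.2) is clear. Otherwise let $\omega=(u-\tau)/(1-\tau)\in(0,1)$. By (2.4), $u-f(u)=\omega(1-u)$, so

$$d\ge u-R\ge\omega(1-u)-e .$$

As $u\le\gamma$, this gives $v\ge\omega-(1+k)e$, and hence $\omega^2\le v^2+2(1+k)e$. Finally $f(u)\le\tau+\omega^2\le R_0+\omega^2$, which proves (3.2).

If $Z\le e$, the theorem follows from (3.2). We therefore assume $Z>e$. Then $d>0$, so $0<\lambda_1<\infty$ and every $a_i<1$.

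*Step 2. Use of the slope of $W$.* Let $q=\lambda_1/\lambda_0\in[0,1)$. We show that, for $\theta=\frac23$ and for $\theta=\frac{2+q}3$, the numbers $m=\theta^3$ and $\alpha=3\theta-2$ satisfy

$$m(R_0-q^2H)\ge\alpha(R-H)+2(1-q)(Z-e). \tag{3.3}$$

For an eigenvalue $a$ of $A(\lambda_1)$, write $r=1-a$ and $N=1-(1-q)a$. The corresponding eigenvalues of $A(\lambda_0)$ and $I-A(\lambda_0)$ are $qa/N$ and $r/N$. Let $\langle\phi\rangle=\frac1n\sum_{i\le p}\phi(a_i)$, so that $\langle1\rangle=\gamma$, $\langle a\rangle=u$ and $\langle ar\rangle=d$.

The second condition in (3.1) reads $\frac12DR\le ud-v(R-u^2)+e$. Since $R\ge\mu_2$, the right side is at most $v^2(1-u)+e$. Written out, this is

$$\frac1n\sum_ia_ir_i^2g_i^2\ge\langle a^2r\rangle-v^2(1-u)-e. \tag{3.4}$$

The inequality of arithmetic and geometric means gives $m/N^2+2N\ge3\theta$, that is, $m/N^2-\alpha\ge2(1-q)a$. Multiply by $r_i^2g_i^2/n$, sum over all $i$, use (3.4), and add the variance terms. The result is

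$$mR_0-\alpha R\ge2(1-q)\big[\langle a^2(r-j)\rangle-v^2(1-u)-e\big],\qquad j=j(a)=\frac{\alpha-mq^2/N^2}{2(1-q)} .$$

Put $j_0=j(0)$. We have $2(1-q)j_0=\alpha-mq^2$ and $H-v^2=Z$. Thus (3.3) will follow from

$$\langle a^2(r-j)\rangle\ge(1-j_0)H-uv^2. \tag{3.5}$$

To prove (3.5), note that for $0<c\le1$,

$$\Big\langle\frac{c\,a^2r^2}{1-ca}\Big\rangle\ge\frac{c\,d^2}{\gamma-cu}\ge cH-uv^2. \tag{3.6}$$

The first inequality is Cauchy–Schwarz. The second follows from $d=v(1-u)$ and the identity

$$c\gamma(1-u)^2-(\gamma-cu)(c-\gamma u)=u(\gamma-c)^2 .$$

If $\theta=\frac23$, then $\alpha=0$ and $j\le j_0\le0$. Also $\langle a^2\rangle\ge u^2/\gamma\ge H$, so $-\langle a^2j\rangle\ge-j_0H$. Adding (3.6) with $c=1$ gives (3.5).

If $\theta=\frac{2+q}3$, then $\alpha=q$. Put

$$M=27m=(2+q)^3,\qquad P=27+19q+7q^2+q^3 .$$

Expansion verifies the three identities

$$\begin{gathered}M-27q=(1-q)^2(8+q),\qquad27-qM=(1-q)P,\\4M-(1+q)P=(1-q)(5+7q+5q^2+q^3).\end{gathered} \tag{3.7}$$

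They show, in turn, that $m\ge q$, that $j_0=qP/54\in[0,1)$, and that $(1+q)j_0\le2mq$. Using $m\ge q$ and $N-q=(1-q)r$, we obtain

$$j\le\frac{qr(N+q)}{2N^2},\qquad j_0-j=\frac{mq^2a(1+N)}{2N^2}.$$

Since $(N+q)/(1+N)\le(1+q)/2$, it follows that $ajj_0\le r(j_0-j)$. With $c=1-j_0$, this last inequality is equivalent to $r-j\ge cr^2/(1-ca)$. So (3.6) again gives (3.5), and (3.3) is proved.

*Step 3. Elimination of $Z$ and $q$.* Replace $Z$ by $Z-e$, $H$ by $H-(1+k)e$, and $R$ by $R-4(1+k)e$, keeping the same letters. We still have $H=(1+k)Z>0$, and (3.2) and (3.3) imply

$$R\le R_0+kZ, \tag{3.8}$$

$$27(1-q)Z\le4(R_0-q^2H), \tag{3.9}$$

$$27q(R-H)+54(1-q)Z\le M(R_0-q^2H). \tag{3.10}$$

It remains to deduce $R\le(1+\ell)R_0$, where $\ell=4k/27$. By (3.9), $R_0>0$. The three inequalities are homogeneous, so we may take $R_0=1$.

Suppose that $R>1+\ell$. By (3.8), $Z=\frac4{27}(1+z)$ for some $z>0$, and then $H=(\frac4{27}+\ell)(1+z)$. From (3.9),

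$$(1-q)(1+z)+q^2\ell(1+z)\le1 .$$

Hence $q>0$, the number $x=(1-q)z/q$ lies in $(0,1)$, and $q^2\ell(1+z)\le q(1-x)$. Since $(1-q)(1+z)=1-q+qx\ge x$, we get

$$q^2\ell\le q(1-q)(1-x)/x. \tag{3.11}$$

By (3.10), the quantity

$$\Phi=27q(1+\ell-H)+8(1-q)(1+z)-M+Mq^2H$$

is at most zero. Collect terms, and use (3.7), $M\ge27q$ and $8-12q+4q^3=4(1-q)^2(2+q)$:

$$\begin{aligned}\Phi&=-(1-q)^2(8+q)+(1+z)\Big(8-12q+\frac{4Mq^2}{27}\Big)+q^2\ell(M-Px)\\&\ge q(1-q)\big[3(1-q)+4(2+q)x\big]+q^2\ell(M-Px).\end{aligned}$$

If $M\ge Px$, this is positive. If $M<Px$, then (3.11) gives

$$\frac{x\,\Phi}{q(1-q)}\ge(35+23q+7q^2+q^3)x^2-(32+34q+13q^2+2q^3)x+(2+q)^3 .$$

The quadratic in $x$ on the right has discriminant $-3(32+80q+60q^2+16q^3+q^4)<0$, so it too is positive. In both cases $\Phi>0$, a contradiction. ∎

**Corollary.** *If $p<n$ and $t<1$, every global minimizer $\tilde\lambda$ of $EV$ satisfies $R(\tilde\lambda)\le\kappa R_0$.*

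**Proof.** At $\tilde\lambda$, (3.1) holds with $e=0$. ∎

**Example 1.** In the regression case, for all $2\le p<n$,

$$\frac n{n-p+1/p}\le\sup_{X,\beta}I^0\le\frac n{n-p}. \tag{3.12}$$

The upper bound is the Corollary with $t\le p/n$.

For the lower bound, take $\delta_1=\dots=\delta_{p-1}=\delta$ and $\delta_p=1$. Let $g$ lie along the $p$th eigenvector, with $\|g\|^2=S$. Both $R$ and $W$ are continuous functions of $(a_1,a_p)\in[0,1]^2$. As $\delta\to\infty$, the path traced by $(a_1,a_p)$ converges to the union of the edges $a_p=0$ and $a_1=1$.

On the first edge $W$ is uniquely minimized at the origin, where $nW=nR=S$. On the second it is minimized at $1-a_p=r:=1/(1+S)$, where $nW=n(p-r)/(n-p+r)$ and $nR=p-r$. Consequently

$$\liminf_{\delta\to\infty}I^0\ge\frac S{p-r}\qquad\text{whenever}\qquad\frac S{p-r}<\frac n{n-p+r}.$$

The condition holds at $S=p-1$ and fails for large $S$. Let $S$ increase from $p-1$ to the first point of equality. There $r\le1/p$, and (3.12) follows.

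We now pass from $\tilde\lambda$ to the estimate computed from the data.

**Theorem 2.** *Under (1.2), if $p<n$ and $t<1$, then*

$$E\,[T(\hat\lambda)]\le\kappa\Big(\sqrt{R_0}+\frac{C\sigma}{\sqrt n}\Big)^2 .$$

*In the regression case the condition $t<1$ is automatic, and $\kappa\le n/(n-p)$.*

**Proof.** Put $\Omega=1+\sqrt{nt}$, $\eta=1/(1+\Omega)$ and $\xi=\sup_\lambda(\Delta-\eta G)_+$. By Lemma 1,

$$\eta\le\tfrac12,\qquad E\xi+\eta\,nt+1/\eta+\sqrt{nt}\le C\Omega. \tag{3.13}$$

A hat on a function denotes its value at $\hat\lambda$. By (2.3), $|(1-u)^2J-G|\le\Delta$. Since $\hat J\le J_0$, it follows that

$$\hat G\le(1-\hat u)^2J_0+\hat\Delta,\qquad\hat\Delta\le\eta\hat G+\xi. \tag{3.14}$$

Also $1-u_0\ge1-\sqrt t\ge(1-t)/2$. Lemma 1 and (2.5) therefore give

$$E|J_0-nW_0|\le\frac{C\sqrt{nW_0}}{1-u_0}\le\frac{C\sqrt{nt}}{(1-t)^{3/2}}. \tag{3.15}$$

We first prove that

$$E\,[n\hat R]\le\kappa(nt+C\Omega). \tag{3.16}$$

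Suppose $t\le\frac12$, and define $e$ by $ne=\hat\Delta+|J_0-nW_0|$. The first condition in (3.1) holds at $\hat\lambda$, by (3.14). For the second, we have at $\hat\lambda$

$$0=\tfrac12(1-u)^2DJ=w^TDw+v\|w\|^2+(1-u)\,\varepsilon^TDw+d\,\varepsilon^Tw .$$

Hence $\frac n2(1-u)^2DW=\frac12DG+vG\le\Delta\le ne$ there. Since $4(1+k)\le27\kappa$, Theorem 1 yields $\hat R\le\kappa(t+27e)$.

By (3.14), $\hat G\le2(|J_0|+\xi)$. Thus (2.5), (3.13) and (3.15) give $E\hat\Delta\le C\Omega$ and $E[ne]\le C\Omega$. This proves (3.16) when $t\le\frac12$.

Suppose next that $t>\frac12$. From (3.14),

$$(1-\eta)\,n\hat R\le n\hat u^2+(1-\hat u)^2J_0+\xi\le\max\{n,J_0\}+\xi. \tag{3.17}$$

Let $Y=nV(\lambda_0)-nEV(\lambda_0)+n/(1-t)$. By (2.5), $Y\ge nV(\lambda_0)\ge0$. Also $EY=n/(1-t)>2n$. Therefore

$$(2n-Y)_+\le\frac{2n}{EY}(EY-Y)_+\le2(1-t)|Y-EY| ,$$

and so

$$\max\{n,J_0\}\le Y-n+2(1-t)|Y-EY|+\big|\|\varepsilon\|^2-n\big| .$$

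Here $Y-EY=(J_0-nW_0)+(\|\varepsilon\|^2-n)$, and $E|\|\varepsilon\|^2-n|\le C\sqrt n\le C\sqrt{nt}$. By (3.15),

$$E\max\{n,J_0\}\le\frac{nt+C\sqrt{nt}}{1-t}.$$

Insert this in (3.17), and use $(1-\eta)^{-1}\le1+2\eta$ and (3.13). This proves (3.16) in the remaining case.

Finally, (2.1) gives $nT=u^2\|\varepsilon\|^2-2u\,\varepsilon^Tw+\|w\|^2$. Hence, for all $\lambda$,

$$n|T-R|\le\Delta+u^2\big|\|\varepsilon\|^2-n\big|\le\eta\,nR+\xi+\frac{(\|\varepsilon\|^2-n)^2}{4\eta n}. \tag{3.18}$$

The last term has mean at most $C/\eta$. Combining (3.13), (3.16) and (3.18) gives $E[nT(\hat\lambda)]\le\kappa(nt+C\Omega)$, which implies the theorem. ∎

## 4. GCV for Designs of Rank n, Subset Selection and Other Linear Estimates

Let $\{A(\nu)\}$ be any family of symmetric matrices with eigenvalues in $[0,1]$ and $\mu_1<1$. Define $T$, $R$, $V$, $t$ and the minimizers $\nu_0$, $\tilde\nu$, $\hat\nu$ relative to this family, assuming the minima are attained. Formulas (2.1)–(2.5) remain valid. Put $\rho(\nu)=\mu_1^2/\mu_2$, with $0/0=0$, and $\bar\rho=\sup_\nu\rho(\nu)$.

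**Theorem 3.** *Let $t<1$.*

*(a) If $\rho(\tilde\nu)<1$, then*

$$R(\tilde\nu)\le\max\Big\{\min\Big(\frac1{1-t},\frac1{(1-\mu_1(\nu_0))^2}\Big),\ \frac1{1-\rho(\tilde\nu)}\Big\}R_0 .$$

*(b) If $\bar\rho<1$, then*

$$E\,[T(\hat\nu)]\le\frac1{1-\max\{t,\bar\rho\}}\Big(\sqrt{R_0}+C\sigma\sqrt{L/n}\Big)^2$$

*in each of the following cases:*

1. *The family consists of the ridge matrices $A(\lambda)$ with $\lambda$ in a closed subset of $[0,\infty]$, $X$ has any rank, (1.2) holds, and $L=1$.*
2. *The family has $m<\infty$ members, the errors are normal, and $L=1+\log m$.*

**Proof.** Suppose that a member of the family satisfies the first condition in (3.1). If $u\le u_0$, then $R\le\max\{W_0,R_0\}+e$, as in Theorem 1. Here $W_0$ is at most $R_0/(1-t)$ by (2.5), and at most $R_0/(1-u_0)^2$ by (2.2). If $u>u_0$, then $u^2=\rho\mu_2\le\rho R$ gives

$$(1-\rho)R\le R-u^2\le(1-u_0)^2W_0+e\le R_0+e .$$

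Taking $e=0$ proves (a).

For (b), the same two cases give $R\le(R_0+e)/(1-\max\{t,\bar\rho\})$. Use this in place of Theorem 1 in the proof of Theorem 2. No derivative is now needed, so we retain only the first two terms of $\Delta$. In case 1 nothing else changes.

In case 2, take $\Omega=L+\sqrt{Lnt}$ and $\eta=L/(L+\Omega)$. Only the two bounds supplied by Lemma 1 need to be checked. The linear and quadratic forms in $\Delta$ have coefficients of Euclidean or Frobenius norm at most $2\sqrt G$, so $E\Delta\le C\sqrt G$. For normal errors [4, Example 2.12],

$$\Pr\big\{|\varepsilon^TQ\varepsilon-\operatorname{Tr}Q|>2\|Q\|_F\sqrt x+2\|Q\|_{\rm op}\,x\big\}\le2\exp(-x).$$

Apply this to $B$ and $B^2$, and the normal tail bound to the linear forms. For each member, with probability at least $1-8\exp(-x)$,

$$\Delta\le C(\sqrt{Gx}+x)\le\eta G+Cx/\eta .$$

A union bound and integration give $E\xi\le CL/\eta$. So (3.13) holds, and the rest of the proof applies. ∎

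**Remark.** When $h(\tilde\nu)<1$, the factor in (a) is at most the larger of $1+h(\nu_0)$ and $1/(1-h(\tilde\nu))$. The bound (1.3) is their product.

For subsets or principal components of dimension at most $k_{\max}$, and for ridge fits on such subsets, $\bar\rho\le k_{\max}/n$. For a design of rank $n$, the set $\{\lambda:\rho(\lambda)\le\rho_*\}$, with $\rho_*<1$ chosen in advance, can be computed from $X$ alone. Part (b) then compares GCV with the best $\lambda$ in that set. We make no claim about an unrestricted search for $\hat\lambda$ when the rank is $n$.

## 5. Least Favorable Examples

**Theorem 4.** *Fix $0<\gamma<1$, $0\le t_*\le\gamma$, and a number*

$$\kappa'<\max\Big\{\frac1{1-t_*},\ 1+\frac4{27}\,\frac\gamma{1-\gamma}\Big\}.$$

*There are regression problems with $p=\lfloor\gamma n\rfloor$, $nt\to\infty$ and $\limsup t\le t_*$ such that, for any errors satisfying (1.2),*

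$$\liminf_{n\to\infty}I^0\ge\kappa',\qquad\liminf_{n\to\infty}\frac{E\,[T(\hat\lambda)]}{R_0}\ge\kappa' .$$

Since $nt\to\infty$, the remainder in Theorem 2 is negligible along these sequences. Neither term of $\kappa$ can therefore be reduced.

**Proof.** Call a nonrandom sequence $\lambda_n$ *nearly minimizing* if $W(\lambda_n)/\min W\to1$. It suffices to find problems with the stated properties in which every such sequence has $\liminf R(\lambda_n)/R_0\ge\kappa'$.

To see this, note that $u^2\le(p/n)\mu_2$, so $\inf G\ge(1-p/n)\,nt\to\infty$. Lemma 1 then shows that $\sup\Delta/G\to0$ in probability. By (2.3) and the first inequality in (3.18), $J/(nW)$ and $T/R$ tend to 1 in probability, uniformly in $\lambda$. Thus $W(\hat\lambda)/\min W\to1$ in probability. The lower bound passes to $T(\hat\lambda)/R_0$ in probability, and hence in expectation. It applies directly to $\tilde\lambda$.

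In both designs below, one $\delta_i$ equals 1, and $g$ lies along the corresponding eigenvector. In particular $g=X\beta$.

*Too much smoothing.* Let $t_*>0$ and $m=\min\{p-1,\lfloor t_*n\rfloor\}$. Take $m$ eigenvalues equal to $n$, one equal to 1, and the other $p-m-1$ nonzero eigenvalues equal to $1/n$. Let $\|g\|^2/n=S$, where $0<S<t_*/(1-t_*)$.

Then $R(n^{-1/2})\to t_*$. Also $R\ge t_*-o(1)$ uniformly for $\lambda\le\sqrt n$, and $R\ge S-o(1)$ uniformly for $\lambda>\sqrt n$. So $\limsup t\le t_*$ and $nt\to\infty$.

For $\lambda\le\sqrt n$, the first $m$ of the numbers $r_i=1-a_i$ tend to zero uniformly, while $\frac1n\sum r_i\ge1-\gamma$. Cauchy–Schwarz applied to the remaining $r_i$ gives

$$1+W\ge\frac{\frac1n\sum r_i^2}{(\frac1n\sum r_i)^2}\ge\frac1{1-t_*}-o(1).$$

But $W(\infty)=S<t_*/(1-t_*)$. A nearly minimizing sequence therefore has $\lambda_n>\sqrt n$ eventually, and $\liminf R(\lambda_n)/R_0\ge S/t_*$. This can be made arbitrarily close to $1/(1-t_*)$.

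*Too little smoothing.* Fix $0<c<11/27$, and define $\zeta>0$ by $\gamma(1-\gamma)\zeta^2=16/27$. Take $\lfloor c\sqrt n\rfloor$ eigenvalues equal to $n$, one equal to 1, and the other nonzero eigenvalues equal to $\zeta n^{-1/4}$. Let $\|g\|^2=\sqrt n$.

With $x=1/\lambda$, we have, uniformly for $0\le x\le2$,

$$n^{1/4}u=\gamma\zeta x+o(1),\qquad\sqrt n\,R=\frac1{(1+x)^2}+c\Big(\frac{nx}{1+nx}\Big)^2+\gamma\zeta^2x^2+o(1).$$

By (2.2),

$$\sqrt n\,W=\varphi(x)+c\Big(\frac{nx}{1+nx}\Big)^2+o(1),\qquad\varphi(x)=\frac1{(1+x)^2}+\frac{16}{27}x^2 .$$

The function $\varphi$ is strictly convex, with minimum $16/27$ at $x=\frac12$. There are three ranges to compare:

- For $x\le n^{-1/2}$, we have $\sqrt n\,W\ge1-o(1)$.
- For $n^{-1/2}\le x\le2$, we have $\sqrt n\,W=\varphi(x)+c+o(1)$.
- For $x\ge2$, the bound $W\ge(1-p/n)\mu_2$ and the monotonicity of $\mu_2$ give $\sqrt n\,W\ge64/27-o(1)$.

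Since $c+16/27<1$, every nearly minimizing sequence has $x\to\frac12$. Along it,

$$\sqrt n\,R(\lambda_n)\to c+\frac{16}{27}+\frac4{27}\,\frac\gamma{1-\gamma}.$$

On the other hand $R_0\le R(\infty)=n^{-1/2}$, so $t\to0$. Also $t\ge W_0/(1+W_0)$, so $nt\to\infty$. Taking $c$ close to $11/27$ makes the lower limit of $R(\lambda_n)/R_0$ at least any prescribed number below $1+4\gamma/(27(1-\gamma))$. ∎

**Remark.** The term $\kappa\sigma^2/n$ in Theorem 2 is also of the right order. Take $g=0$, equal nonzero eigenvalues and normal errors, so that $R_0=0$. GCV then multiplies the least squares fit by $(1-1/\mathcal F)_+$, where $\mathcal F$ is the usual $F$ statistic on $p$ and $n-p$ degrees of freedom. As $p$ and $n-p$ tend to infinity, $(\mathcal F-1)\sqrt{p(n-p)/(2n)}$ converges in law to a standard normal variable $U$. Hence $(n-p)T(\hat\lambda)/\sigma^2$ converges in law to $2U_+^2$, and Fatou's lemma gives

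$$E[T(\hat\lambda)]\ge(1-o(1))\,\frac{\sigma^2}{n-p}\ge(1-o(1))\,\frac{\kappa\sigma^2}n .$$

Table 1 compares the constants in the regression case. The first row is (1.3) with the estimate of $h$ from [7]. The other two rows are exact limiting worst cases, by Theorems 2 and 4 and the Corollary. They apply both to $I^0$ and to $E[T(\hat\lambda)]/R_0$, over sequences with $nt\to\infty$.

| $p/n$ | 0.05 | 0.1 | 0.2 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Bound on $I^0$ from [7] | 1.40 | 2.18 | 31 | none | none |
| Worst case | 1.053 | 1.111 | 1.25 | 2 | 10 |
| Worst case when $t\to0$ | 1.008 | 1.016 | 1.037 | 1.148 | 2.333 |

*Table 1. Inefficiency of GCV as a function of $p/n$.*
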